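# On the Optimal Complexity of First-Order Interior-Point Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider minimizing a convex function over a bounded convex set with a known $\nu$-self-concordant barrier. The function is $\gamma$-smooth in the local norm of the barrier and is accessed through values and gradients. Let $\nu\epsilon$ be the required accuracy and let $\kappa=\gamma/\epsilon\ge1$. We give a primal-dual potential reduction algorithm that, from the analytic center, uses $O(\min\{\kappa,\nu^{1/4}\sqrt\kappa\})$ gradients plus a logarithmic start-up term. We prove that, in the worst case over barriers and dimensions, no deterministic or randomized algorithm improves the main term by more than a factor $O(\ln\nu)$. For the logarithmic barrier of $n$ linear inequalities, $(n\kappa)^{1/3}$ gradients suffice up to logarithms when other computation is free, while some systems with $n\le\kappa^3$ require $\Omega(\kappa/\ln\kappa)$.

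## 1 Convex Optimization with a Self-Concordant Barrier

We study the problem

$$\begin{array}{ll}\text{Minimize}& f(x)\\ \text{Subject to}& x\in Q,\end{array}\tag{1}$$

where $Q$ is a bounded open convex set and $f$ is convex and differentiable on $Q$, with infimum $f^*$. Equality constraints are handled by working in the affine hull.

The set comes with a $\nu$-self-concordant barrier $h$, $\nu\ge1$. That is, $h$ is a convex $C^3$ function that tends to infinity at the boundary and satisfies

$$|D^3h(x)[d,d,d]|\le2\|d\|_x^3,\qquad|\nabla h(x)^Td|\le\sqrt\nu\,\|d\|_x,\qquad\text{where }\|d\|_x^2=d^T\nabla^2h(x)d .$$

We write $\|\cdot\|_x^*$ for the dual norm. The analytic center $x^0$, which minimizes $h$, is given, and we put $\mu^0=\|\nabla f(x^0)\|_{x^0}^*$.

Our Lipschitz assumption is that, for a known $\gamma>0$,

$$\gamma h-f\ \text{ is convex on }Q.\tag{2}$$

Up to a constant, this is the same as the inequality

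$$f(x+d)-f(x)\le\nabla f(x)^Td+\frac\gamma2\|d\|_x^2\qquad\text{for }\|d\|_x\le\tfrac12 .\tag{3}$$

Indeed, (2) and Lemma 1 below give (3) with $4\gamma$. Conversely, apply (3) in both directions on each piece of a finely divided segment and sum. In the limit this shows that $\gamma\nabla h-\nabla f$ is monotone, which is (2).

An algorithm knows $Q$ and $h$. It learns about $f$ through *calls*, each of which returns $f(x)$ and $\nabla f(x)$ at one point $x\in Q$. It must find an *$\epsilon$-solution*, that is, a point whose average gap $(f(x)-f^*)/\nu$ is at most $\epsilon$. Throughout,

$$\kappa=\gamma/\epsilon\ge1 .$$

Ye [18] gave first-order potential reduction algorithms for the simplex and the box in $R^n$. His primal-dual method takes $O(\sqrt n\,\kappa)$ iterations up to a logarithm, and he suggested that the dependence on $\gamma$ might be reduced. He assumes a Euclidean Lipschitz gradient, but his analysis uses only (3). For Euclidean Lipschitz gradients, faster methods are known [13]. Our subject is the larger class (2), which allows gradients that blow up at the boundary, as in Poisson inverse problems and optimal design [2, 10].

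Assumption (2) is the relative smoothness of [2, 10]. The Bregman gradient method of those papers needs $O(\kappa)$ calls up to a logarithm; see also [5]. Both papers ask whether it can be accelerated. Accelerated rates are known under further conditions on the reference function or the iterates [8, 15, 17]. Acceleration is impossible for a reference function built together with the objective [6], and for the entropy [1]. For a general barrier, one can follow the central path and use Nesterov's method at each step, which gives $O(\sqrt{\nu\kappa})$ calls up to a logarithm. We know of no earlier general bound below $\min\{\kappa,\sqrt{\nu\kappa}\}$.

In this note we show that the right quantity is

$$N(\nu,\kappa)=\min\{\kappa,\ \nu^{1/4}\sqrt\kappa\}.$$

- For every barrier, $O(N(\nu,\kappa)+\ln(2+\mu^0/\gamma))$ calls suffice (Theorem 6).
- For all large $\nu$ and $\kappa$, there is an explicit barrier, in dimension polynomial in $\nu\kappa$, on which every randomized algorithm needs $\Omega(N(\nu,\kappa)/\ln\nu)$ calls (Theorem 9).
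- For the logarithmic barrier of $n$ linear inequalities, $(n\kappa)^{1/3}$ calls suffice up to logarithms, if only calls are counted (Theorem 11). However, some systems with $n\le\kappa^3$ need $\Omega(\kappa/\ln\kappa)$ calls (Theorem 12).

Thus, up to logarithms, the optimal worst-case error after $T$ calls is $\gamma\min\{\nu/T,\ \nu^{3/2}/T^2\}$. Acceleration begins at about $\sqrt\nu$ calls.

## 2 Accelerated Potential Reduction and Complexity Analysis

We use the following standard facts [14, Chapter 5], where $\omega(r)=-r-\ln(1-r)$.

**Lemma 1.** *Let $x\in Q$.*

*(a) If $\|d\|_x=r<1$, then $x+d\in Q$, $\nabla^2h(x+d)\preceq(1-r)^{-2}\nabla^2h(x)$, and $h(x+d)\le h(x)+\nabla h(x)^Td+\omega(r)$.*

*(b) If $\|c+\nabla h(x)\|_x^*\le\lambda<1$, then for all $y\in Q$,*

$$c^T(x-y)+h(x)-h(y)\le\omega(\lambda),\qquad c^T(x-y)\le\nu+\frac{\lambda(\lambda+\sqrt\nu)}{1-\lambda}.$$

*(c) $\|x-x^0\|_{x^0}\le\nu+2\sqrt\nu\le3\nu$.*

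### 2.1 A Partially Linearized Potential Function

Our dual variable is an affine function $\ell$ with $\ell\le f$ on $Q$. It gives the lower bound $\delta=\inf_Q\ell\le f^*$. When $\ell$ is a single tangent of $f$, this is the Wolfe dual bound used in [18].

Fix $\theta=1/(4\sqrt\nu)$ and $\eta=1/500$. For such an $\ell$ and a weight $t>0$, let

$$G(y)=t\,[\theta f(y)+(1-\theta)\ell(y)]+h(y).$$

This is the usual barrier function $tf+h$, except that only a fraction $\theta$ of the objective is kept nonlinear. Its local condition number is therefore at most $1+t\theta\gamma$ instead of $1+t\gamma$. We will see that $O(\sqrt\nu)$ iterations still suffice to double $t$.

The potential function is

$$\begin{aligned}\phi(x,\ell,t)&=G(x)-\min_Q\,(t\ell+h)\\&=\theta t\,[f(x)-\ell(x)]+\Big[t\ell(x)+h(x)-\min_Q\,(t\ell+h)\Big].\end{aligned}\tag{4}$$

Both brackets are nonnegative. Call $(x,\ell,t)$ *centered* if $\|t\nabla\ell+\nabla h(x)\|_x^*\le1/4$.

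Suppose that the triple is centered and $\phi\le1/(10\theta)$. Then $t[f(x)-\ell(x)]\le1/(10\theta^2)=1.6\nu$, and Lemma 1(b) gives $t[\ell(x)-\delta]\le1.5\nu$. Hence

$$f(x)-f^*\le f(x)-\delta\le4\nu/t.\tag{5}$$

So it is enough to increase $t$ while keeping the potential below $1/(10\theta)$.

### 2.2 The Accelerated Gradient Projection for Potential Reduction

Given $(x,\ell,t)$, put

$$\mathcal E=\{y:\|y-x\|_x\le\tfrac12\},\qquad L=4(1+t\theta\gamma),\qquad m=\big\lceil32\sqrt{1+t\theta\gamma}\,\big\rceil .$$

We apply $m$ steps of Nesterov's method [13], in the form of [16], to $G$ on $\mathcal E$. Start from $y_0=z_0=x$. For $j=1,\dots,m$, let $G_j$ be the tangent of $G$ at $w_j$, where

$$\begin{aligned}w_j&=\tfrac{j-1}{j+1}y_{j-1}+\tfrac2{j+1}z_{j-1},\\ z_j&=\arg\min_{z\in\mathcal E}\Big\{\sum_{i\le j}iG_i(z)+L\|z-x\|_x^2\Big\},\\ y_j&=\tfrac{j-1}{j+1}y_{j-1}+\tfrac2{j+1}z_j .\end{aligned}\tag{6}$$

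Computing $z_j$ takes one solve with the fixed matrix $\nabla^2h(x)$ and a rescaling onto $\mathcal E$.

Let $A_j=j(j+1)/2$. Let $\ell'$ be the average of the tangents of $f$ at $w_1,\dots,w_m$, with weights $j/A_m$. Define

$$\ell^+=\theta\ell'+(1-\theta)\ell,\qquad M=t\ell^++h .$$

Then $\ell^+\le f$ and $M\le G$.

**Lemma 2.** $G(y_m)\le\min_{\mathcal E}M+\eta$.

*Proof.* By (2), the function $(1+t\theta\gamma)h-G$ is convex. By Lemma 1(a), $\nabla^2h\preceq4\nabla^2h(x)$ on $\mathcal E$. Therefore

$$G(y_j)\le G_j(y_j)+\tfrac L2\|y_j-w_j\|_x^2 .$$

Let $\psi_j$ be the minimal value in (6), with $\psi_0=0$. We show by induction that $\psi_j\ge A_jG(y_j)$. Strong convexity of the minimized function and convexity of $G$ give

$$\begin{aligned}\psi_j&\ge\psi_{j-1}+L\|z_j-z_{j-1}\|_x^2+jG_j(z_j)\\&\ge A_{j-1}G_j(y_{j-1})+jG_j(z_j)+L\|z_j-z_{j-1}\|_x^2\\&=A_jG_j(y_j)+\tfrac{(j+1)^2}4L\|y_j-w_j\|_x^2\ \ge\ A_jG(y_j).\end{aligned}$$

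Since $h$ lies above its tangents, $\sum_iiG_i\le A_mM$. Thus $\psi_m\le A_m\min_{\mathcal E}M+L/4$, and $L/(4A_m)\le\eta$. $\square$

As in [18], each iteration now updates either the primal or the dual variable:

$$\begin{array}{ll}\text{if }G(y_m)\le G(x)-\eta:&\text{replace }x\text{ by }y_m;\\ \text{otherwise}:&\text{replace }\ell\text{ by }\ell^+\text{ and }t\text{ by }t^+=(1+\theta/2)t.\end{array}\tag{7}$$

The dual update is closely related to a step of the Bregman proximal point method [4].

**Theorem 3.** *A primal update reduces $\phi$ by at least $\eta$. After a dual update the triple is centered, and*

$$\phi(x,\ell^+,t^+)\le(1-\theta/2)\,\phi(x,\ell,t)+\tfrac1{20}.$$

*Proof.* The first claim follows from (4).

In the dual case, Lemma 2 gives $\min_{\mathcal E}M\ge G(x)-2\eta$. Since $x\in\mathcal E$ and $M\le G$,

$$t\theta[f(x)-\ell'(x)]=G(x)-M(x)\le2\eta,\qquad M(x)-\min_{\mathcal E}M\le2\eta.\tag{8}$$

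Let $\lambda=\|\nabla M(x)\|_x^*$. By Lemma 1(a), a step of local length $1/10$ in the Newton direction reduces $M$ by at least $\lambda/10-\omega(1/10)$. As $\omega(1/10)<0.006$, (8) implies $\lambda\le1/10$.

Next, $t^+\nabla\ell^++\nabla h(x)=(1+\theta/2)\nabla M(x)-(\theta/2)\nabla h(x)$. The dual norm of this vector is at most $\frac98\cdot\frac1{10}+\frac18<\frac14$. So the new triple is centered. By Lemma 1(b), its second bracket in (4) is at most $\omega(1/4)<0.04$.

For the first term of (4), write $f-\ell^+=(1-\theta)(f-\ell)+\theta(f-\ell')$. Then (8) gives

$$\begin{aligned}\theta t^+[f(x)-\ell^+(x)]&\le(1+\theta/2)\,[(1-\theta)\phi(x,\ell,t)+2\eta\theta]\\&\le(1-\theta/2)\,\phi(x,\ell,t)+0.01 .\end{aligned}$$

The two estimates add up to the claim. $\square$

### 2.3 Initial Point and Running Time Analysis

If $\mu^0=0$, then $x^0$ is optimal. Otherwise start from

$$x=x^0,\qquad\ell\equiv f(x^0)-3\nu\mu^0,\qquad t=t^0=1/(12\mu^0).$$

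By convexity and Lemma 1(c), $\ell\le f$. This triple has the property that

$$x\text{ minimizes }t\ell+h,\qquad t[f(x)-\ell(x)]\le\nu/4.\tag{9}$$

Every triple satisfying (9) is centered and has $\phi\le\theta\nu/4\le1/(10\theta)$. By Theorem 3, the bound $\phi\le1/(10\theta)$ persists under (7). We stop as soon as $t\ge4/\epsilon$. The triple is then centered, so $x$ is an $\epsilon$-solution by (5).

Consider the iterations during which $t$ lies in a range $[\bar t,2\bar t)$. At most $\lceil2/\theta\rceil$ of them are dual updates, and each of these raises $\phi$ by at most $1/20$. Since $0\le\phi\le1/(10\theta)$, the number of primal updates is at most

$$\frac1\eta\left(\frac1{10\theta}+\frac{\lceil2/\theta\rceil}{20}\right)=O(\sqrt\nu).$$

The range therefore takes $O(\sqrt\nu)$ iterations and

$$O\big(\sqrt\nu\sqrt{1+\bar t\theta\gamma}\big)=O\big(\sqrt\nu+\nu^{1/4}\sqrt{\gamma\bar t}\big)\tag{10}$$

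calls. Summing over $\bar t=2^it^0<4/\epsilon$, we obtain

**Theorem 4.** *Under (2), algorithm (7) finds an $\epsilon$-solution, and an affine minorant that certifies it, with*

$$O\big(\nu^{1/4}\sqrt\kappa+\sqrt\nu\,\ln(2+\mu^0/\epsilon)\big)$$

*calls. It factorizes $\nabla^2h$ at $O(\sqrt\nu\ln(2+\mu^0/\epsilon))$ points. Per call, it uses $O(1)$ evaluations of $h$ and $\nabla h$, solves with the current factorization, and vector operations.*

On the simplex and on the box, $\nu=O(n)$ and each solve takes $O(n)$ operations without any factorization. There the method is purely first-order, and it replaces the term $\sqrt n\,\kappa$ of [18] by $n^{1/4}\sqrt\kappa+\sqrt n$.

### 2.4 Long Steps for Low Accuracy

While $\gamma t<\sqrt\nu$, calls can be saved by taking longer steps. Suppose that (9) holds, and let $\ell_x$ be the tangent of $f$ at $x$. With $\tau=1/(4+4\gamma t)$, put

$$\ell^+=\tau\ell_x+(1-\tau)\ell,\qquad t^+=(1+\tau/2)t,\qquad x^+=\arg\min_Q\,(t^+\ell^++h).\tag{11}$$

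This step uses one call. As in the Bregman gradient method, it also minimizes a known function exactly.

**Lemma 5.** *Step (11) preserves (9).*

*Proof.* Let

$$d=x^+-x,\qquad s=\nabla h(x)^Td,\qquad S=(\nabla h(x^+)-\nabla h(x))^Td\ge0 .$$

By (2) and the convexity of $h$, we have $f(x^+)-\ell_x(x^+)\le\gamma S$. The optimality conditions at $x$ and $x^+$ give

$$\tau t^+(\nabla\ell_x-\nabla\ell)^Td=t^+(\nabla\ell^+-\nabla\ell)^Td=\tau s/2-S .$$

Write $E=t[f(x)-\ell(x)]$, and let $E^+$ be the same quantity for the new triple. We use $f-\ell^+=(f-\ell_x)+(1-\tau)(\ell_x-\ell)$ and $t^+\gamma\le(1-\tau)/(2\tau)$ to get

$$\begin{aligned}E^+&\le t^+\gamma S+(1-\tau/2)E+\frac{1-\tau}\tau\Big(\frac{\tau s}2-S\Big)\\&\le(1-\tau/2)E+\frac{1-\tau}{2\tau}(\tau s-S).\end{aligned}$$

If $s\le0$, the last term is nonpositive. If $s>0$, the increasing function $\sigma(r)=\nabla h(x+rd)^Td$ satisfies $\sigma'\ge\sigma^2/\nu\ge s^2/\nu$ on $[0,1]$. Then $S\ge s^2/\nu$, so $\tau s-S\le\tau^2\nu/4$. In both cases,

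$$E^+\le(1-\tau/2)E+\tau\nu/8\le\nu/4.\qquad\square$$

Now use (11) while $t<\min\{\sqrt\nu/\gamma,4/\epsilon\}$. A range $[\bar t,2\bar t)$ costs $O(1+\gamma\bar t)$ calls, so this stage costs

$$O\big(\min\{\sqrt\nu,\kappa\}+\ln(2+\mu^0/\gamma)\big).$$

If $t<4/\epsilon$ still holds, continue with (7). In that case $\sqrt\nu\le\gamma t<4\kappa$. The second term of (10) then dominates, and the remaining cost is $O(\nu^{1/4}\sqrt\kappa)$, which is also $O(\kappa)$. This proves

**Theorem 6.** *For every $\nu$-self-concordant barrier and every convex $f$ satisfying (2), the combined algorithm finds an $\epsilon$-solution with*

$$O\big(N(\nu,\kappa)+\ln(2+\mu^0/\gamma)\big)$$

*calls.*

## 3 A Lower Bound and Its Analysis

The hard functions are smoothed maxima of affine functions, as in [12, 7]. Here the width of the smoothing is itself an affine function of the point. It is narrow where the barrier is strongly curved, and wide where the barrier is flat.

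### 3.1 Smoothing with a Variable Width

Let $a_1,\dots,a_T$ and $w_1,\dots,w_T$ be affine functions, with every $w_s>0$ on $Q$. Define

$$f(x)=\max\Big\{\sum_{s=1}^T\big(p_sa_s(x)-\tfrac12p_s^2w_s(x)\big):\ p\ge0,\ \sum_sp_s=1\Big\}.\tag{12}$$

Let $f_s$ be defined in the same way from the first $s$ terms only.

**Lemma 7.** *The function $f$ is convex and differentiable, and it has the following properties.*

*(a) $\max_s(a_s-w_s/2)\le f\le\max_sa_s$.*

*(b) For $x,x+d\in Q$,*

$$f(x+d)-f(x)-\nabla f(x)^Td\le\sum_s\frac{(|\nabla a_s^Td|+|\nabla w_s^Td|)^2}{2w_s(x)}.$$

*(c) If $a_{s'}(x)<a_s(x)-w_s(x)$ for all $s'>s$, then $f$ and $f_s$ have the same value and gradient at $x$.*

*Proof.* The function is a maximum of affine functions of $x$, so it is convex. Part (a) is immediate.

Let $p$ be the maximizer at $x$. Then $g=\sum_s(p_s\nabla a_s-\frac12p_s^2\nabla w_s)$ is a subgradient. For any feasible $p'$, the sum in (12) at $x$ is at most $f(x)-\frac12\sum_sw_s(x)(p_s'-p_s)^2$, by the optimality of $p$. When $x$ moves to $x+d$, this sum changes by at most

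$$g^Td+\sum_s|p_s'-p_s|\,(|\nabla a_s^Td|+|\nabla w_s^Td|).$$

Maximizing over each $p_s'$ separately gives the bound in (b) with $g$ in place of $\nabla f(x)$. Hence $f$ is differentiable and $\nabla f(x)=g$.

For (c), if $p_{s'}>0$, optimality requires

$$a_{s'}-p_{s'}w_{s'}\ge a_s-p_sw_s\ge a_s-w_s .$$

So $p_{s'}=0$ for all $s'>s$, and $p$ is also the maximizer for $f_s$. $\square$

### 3.2 The Barrier Function

On the cone $\|u\|<v$, define

$$\varphi(v,u)=v\ln v+\frac{\|u\|^2}v-\ln(v^2-\|u\|^2)+v-1 .$$

This function is convex, with minimum $0$ at $(1,0)$. Also,

$$\varphi(v,u)\ge\varphi(v,0)=(v-2)\ln v+v-1,$$

which is at least $1$ for $v\ge2$.

Fix positive integers $B,m,q$. A point $x$ consists of blocks $(v_{r,i},u_{r,i})$ for $1\le r\le B$ and $1\le i\le q$. Each $u_{r,i}$ has coordinates indexed by pairs $(k,j)$ with $1\le k\le m$ and $1\le j\le q$. Put

$$h_0(x)=\sum_{r,i}\varphi(v_{r,i},u_{r,i}),\qquad\beta=8B^2\ln(4B),$$

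$$Q=\{h_0<\beta\},\qquad h=-\nu\ln(\beta-h_0).$$

This way of obtaining a barrier for a level set is standard [14], but we include the verification.

**Lemma 8.** *If $\nu\ge4\beta$, then $h$ is a $\nu$-self-concordant barrier for $Q$, whatever $m$ and $q$ are. For a direction $d$ with blocks $(\dot v_{r,i},\dot u_{r,i})$,*

$$\|d\|_x^2\ge\frac\nu{3\beta}\sum_{r,i}\frac{\dot v_{r,i}^2+\|\dot u_{r,i}\|^2}{v_{r,i}}.\tag{13}$$

*Proof.* Primes denote derivatives along $d$. We use twice the inequality

$$2a^3+3ab^2\le2(a^2+b^2)^{3/2}\qquad(a,b\ge0).$$

For $\varphi_1=v\ln v+\|u\|^2/v$, direct differentiation gives

$$\varphi_1''=\frac{\dot v^2}v+\frac2v\Big\|\dot u-\frac{\dot v}vu\Big\|^2,\qquad|\varphi_1'''|\le3\frac{|\dot v|}v\varphi_1'' .$$

Since $\|u\|<v$, the first formula implies $\dot v^2+\|\dot u\|^2\le3v\varphi_1''$.

The remainder $\varphi_2=\varphi-\varphi_1$ is the standard barrier of the cone plus an affine function. Its open unit local ball lies in $\{v>0\}$, so $\varphi_2''\ge\dot v^2/v^2$. With $a^2=\varphi_2''$ and $b^2=\varphi_1''$, we get

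$$|\varphi'''|\le2a^3+3ab^2\le2(\varphi'')^{3/2}.$$

The same bound follows for the sum $h_0$.

Now let $\sigma=\beta-h_0\le\beta$, $a=|h_0'|/\sigma$ and $b^2=h_0''/\sigma$. Then $|h'|=\nu a$ and $h''=\nu(a^2+b^2)$. This gives (13) and $(h')^2\le\nu h''$. Moreover,

$$|h'''|\le\nu(2a^3+3ab^2+2\sqrt\sigma\,b^3)\le2\nu(1+\sqrt\beta)(a^2+b^2)^{3/2}\le2(h'')^{3/2}.$$

Finally, $\varphi$ tends to infinity at the boundary of the cone and at infinity. So $Q$ is bounded, and $h$ tends to infinity at its boundary. $\square$

### 3.3 Counting the Calls

Draw indices $i_r$ and $j_{r,k}$ independently and uniformly from $\{1,\dots,q\}$. Let $V_r=v_{r,i_r}$, and let $U_{r,k}$ be coordinate $(k,j_{r,k})$ of $u_{r,i_r}$. Number the $T=Bm$ pairs $s=(r,k)$ lexicographically, and define $f$ by (12) with

$$a_{r,k}=\frac{m-k+1}mV_r-4\sqrt m\,U_{r,k}-3r,\qquad w_{r,k}=\frac{V_r}{2m}.$$

*Smoothness.* We have $(\frac32|\dot V|+4\sqrt m|\dot U|)^2\le19(\dot V^2+m\dot U^2)$. So the bound in Lemma 7(b) is at most

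$$19m^2\sum_r\frac{\dot V_r^2+\sum_k\dot U_{r,k}^2}{V_r}.$$

By (13), inequality (3), and hence (2), holds whenever

$$\gamma\ge114\,m^2\beta/\nu.\tag{14}$$

*The optimal value.* Set $V_r=4B$ and $U_{r,k}=2B/\sqrt m$ for all $r,k$. Set all other $v$ to $1$ and all other coordinates of $u$ to $0$. Each of the $B$ selected blocks has

$$\varphi<4B\ln(4B)+5B<8B\ln(4B),$$

so this point is in $Q$. Every $a_{r,k}$ is less than $-4B$ there. Hence

$$f^*<-4B.\tag{15}$$

*One term per call.* Say that $x$ *misses* $s=(r,k)$ if

$$|U_{r',k'}|\le\frac{V_{r'}}{32m^{3/2}}\ \text{ for all }(r',k')\ge s,\qquad V_{r'}\le2\ \text{ for all }r'>r.$$

At such a point,

$$\begin{aligned}a_{r,k}-w_{r,k}&\ge\frac{m-k+3/8}mV_r-3r,\\ a_{r,k'}&\le\frac{m-k+1/8}mV_r-3r&&(k'>k),\\ a_{r',k'}&\le\frac94-3r'<-3r&&(r'>r).\end{aligned}$$

By Lemma 7, the functions $f$ and $f_s$ give the same answer at $x$, and $f(x)\ge-3B$.

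Fix a deterministic algorithm that makes $T-1$ calls, and regard its output as a $T$th point. Simulate it by answering call $s$ with $f_s$. If it is undefined on some history, extend it arbitrarily. Its $s$th point $x_s$, where $s=(r,k)$, does not depend on $j_{r',k'}$ for $(r',k')\ge s$, nor on $i_{r'}$ for $r'>r$.

Since $\|u\|<v$ in each block, at most $1024m^3$ coordinates of a block exceed $v/(32m^{3/2})$ in absolute value. Since $h_0<\beta$, at most $\beta$ blocks have $v>2$. Take

$$q=\lceil4T^2(1024m^3+\beta)\rceil .$$

By the union bound, with probability at least $3/4$, the point $x_s$ misses $s$ for every $s\le T$. On this event, induction shows that the simulation is the true run on $f$. By (15), the output then has

$$f(x_T)-f^*>B .$$

The same holds for a randomized algorithm, by conditioning on its random choices. By averaging, it then holds for one fixed choice of the indices.

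*The parameters.* Let $\nu$ and $\kappa$ be large. Take the largest integer $B$ with

$$32B^2\ln(4B)\le\nu,\qquad912B\ln(4B)\le\kappa,$$

and put $m=\lfloor\sqrt{\kappa/(912B\ln(4B))}\rfloor$. Scaling $f$ scales $\gamma$, $\epsilon$ and $\mu^0$ together, so we may take $\epsilon=B/\nu$ and $\gamma=\kappa\epsilon$. Then $\nu\ge4\beta$ and (14) holds.

By maximality, $B=\Omega(\min\{\sqrt\nu,\kappa\}/\ln\nu)$. Therefore

$$T=Bm=\Omega\big(\sqrt{\kappa B/\ln\nu}\big)=\Omega\big(N(\nu,\kappa)/\ln\nu\big).$$

The analytic center has all blocks equal to $(1,0)$, so it misses the first pair. Thus $\|\nabla f(x^0)\|\le5\sqrt m$, and (13) gives $\mu^0\le5\sqrt{3m\beta/\nu}\le\gamma\sqrt\nu$. We have proved

**Theorem 9.** *There are absolute constants $c,C>0$ with the following property. For all $\nu,\kappa\ge C$, there is a set $Q$ of dimension polynomial in $\nu\kappa$, with an explicit $\nu$-self-concordant barrier, such that the following holds whenever $\gamma/\epsilon=\kappa$. For every deterministic or randomized algorithm that makes fewer than*

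$$c\,N(\nu,\kappa)/\ln\nu$$

*calls, there is a convex $f$, satisfying (2) and $\mu^0\le\gamma\sqrt\nu$, on which the algorithm returns an $\epsilon$-solution with probability at most $1/4$.*

On these instances, the additive term in Theorem 6 is $O(\ln\nu)$.

## 4 Complexity for Linear Constraints

We now take

$$Q=\{x\in R^n:\ Ax=b,\ x>0\},\qquad h(x)=-\sum_j\ln x_j,\qquad\nu=n,$$

with $Q$ nonempty and bounded. Assumption (2) is needed only within $Q$. The vector of all ones is denoted by $e$.

### 4.1 A Cube-Root Upper Bound

For functions with a Euclidean Lipschitz gradient on the $\ell_1$ ball, the error after $T$ calls can be made of order $T^{-3}$ up to logarithms [9]; see also [11]. The method of [9] accelerates along Steiner points, which move little on nested sets [3]. We use that mechanism with a logarithmic term added, which keeps the iterates far enough from the boundary.

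Let $x^*$ be a limit point of a minimizing sequence. Every affine minorant of $f$ is at most $f^*$ at $x^*$. The analysis uses the convex potential function

$$\phi_\mu(x)=f(x)-f^*+\mu\sum_jx_j^*/x_j .$$

**Lemma 10.** *Given $\bar x$ with $\phi_\mu(\bar x)\le16\mu n$, one can find $x$ with $\phi_\mu(x)\le8\mu n$ using $J$ calls. Here $J\ge8$ is any integer with*

$$J^3\ge C\,(n\gamma/\mu)\ln(2n)\ln(2J),$$

*where $C$ is an absolute constant.*

*Proof.* Rescale the coordinates so that $\bar x=e$. Then $x^*$ lies in the closure of $K=\{z\in Q:e^Tz\le16n\}$, and the constant function $\hat f_0=f(e)-16\mu n$ is at most $f^*$. Let $\hat f_k$ be the maximum of $\hat f_0$ and the tangents obtained in the first $k$ calls.

With $\lambda=32\sqrt{2\ln(2n)}$, define

$$W_k(g)=\max_{z\in K}\Big\{g^Tz/\lambda+\sum_j\ln z_j-\hat f_k(z)/\mu\Big\}.$$

Let $z_k(g)$ be the unique maximizer. Put $z_k=\mathbb E\,z_k(g)\in K$, where $g$ is a standard Gaussian vector.

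*Optimality.* The optimality condition at $z=z_k(g)$ in the direction $x^*-z$ gives

$$\hat f_k(z)-f^*+\mu\sum_jx_j^*/z_j\le\mu n+32\mu n\|g\|_\infty/\lambda .$$

Since $\mathbb E\|g\|_\infty\le\sqrt{2\ln(2n)}$, Jensen's inequality yields

$$\hat f_k(z_k)-f^*+\mu\sum_jx_j^*/z_{k,j}\le2\mu n.\tag{16}$$

*Movement.* We have $\nabla W_k(g)=z_k(g)/\lambda$, so Gaussian integration by parts gives $z_k=\lambda\,\mathbb E[gW_k(g)]$. The values $W_k(g)$ are nonincreasing in $k$. Bounding $W_0$ over $K$, and testing $z=e$ in $W_J$, we get

$$W_0(g)-W_J(g)\le17n\|g\|_\infty/\lambda+19n .$$

Choose unit vectors $c_k$ along $z_{k-1}-z_k$. They do not depend on $g$. By the Cauchy–Schwarz inequality and the standard bounds on Gaussian maxima,

$$\begin{aligned}\sum_{k=1}^J\|z_k-z_{k-1}\|&\le\lambda\,\mathbb E\Big[\max_k|c_k^Tg|\,(W_0(g)-W_J(g))\Big]\\&\le S:=C'n\sqrt{\ln(2n)\ln(2J)},\end{aligned}$$

where $C'$ is an absolute constant.

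*The iteration.* Put $\alpha=4/J$ and $x_0=e$. Make call $k$ at $(1-\alpha)x_{k-1}+\alpha z_{k-1}$. If $\|z_k-z_{k-1}\|\le2S/J$, accept the step

$$x_k=(1-\alpha)x_{k-1}+\alpha z_k .$$

Otherwise keep $x_k=x_{k-1}$. At least $J/2$ steps are accepted.

All iterates and query points are at least $(1-\alpha)^Je\ge4^{-4}e$, so $\nabla^2h\preceq4^8I$ between them. For an accepted step, (2) gives

$$f(x_k)\le(1-\alpha)f(x_{k-1})+\alpha\hat f_k(z_k)+\alpha\,2^{19}\gamma S^2/J^3 .$$

For $C$ large enough, the last term is at most $\alpha\mu n$. By (16) and the convexity of $1/x_j$,

$$\phi_\mu(x_k)\le(1-\alpha)\phi_\mu(x_{k-1})+3\alpha\mu n .$$

Hence $\phi_\mu(x_J)\le(16\exp(-2)+3)\mu n<8\mu n$. $\square$

At the analytic center, $\sum_jx_j^*/x_j^0=n$ and $f(x^0)-f^*\le3n\mu^0$. So Lemma 10 applies with $\mu=\mu^0$. Its output satisfies its hypothesis for $\mu/2$. We repeat until $16\mu\le\epsilon$, and sum the costs of the phases.

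**Theorem 11.** *For the logarithmic barrier of a bounded system with $n$ linear inequalities, and every convex $f$ satisfying (2), an $\epsilon$-solution can be found deterministically with*

$$O\big((n\kappa)^{1/3}\ln^{2/3}(2n\kappa)+\ln(2+\mu^0/\epsilon)\big)$$

*calls.*

Unlike Theorem 4, this bound counts calls only, since each $z_k$ is an integral. For $\kappa$ well above $\sqrt n$, it shows that linear constraints are strictly easier than general barriers with the same parameter.

### 4.2 No Dimension-Free Acceleration

The factor depending on $n$ cannot be removed. The reason is that a logarithmic barrier can dominate a large multiple of the Hessian of a shifted entropy, and acceleration fails in entropy geometry [1]. The inequalities that we add for this purpose are redundant.

**Theorem 12.** *For every sufficiently large $\kappa$, there is a bounded system with $n\le\kappa^3$ linear inequalities with the following property. For its logarithmic barrier and $\gamma/\epsilon=\kappa$, any algorithm that finds an $\epsilon$-solution with probability at least $1/2$, for every convex $f$ satisfying (2), needs $\Omega(\kappa/\ln\kappa)$ calls.*

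*Proof.* Let $q\ge64$ be the largest power of two with $113q\log_2(2q)\le\kappa$, and let $R=q/8$.

*The system.* The variables are $R$ vectors $v\ge0$, each indexed by the field $\mathbb F_q$ and each with $e^Tv=q$. For $k=1,2,4,\dots,q$, fix an additive subgroup $H_k$ of size $k$ and a Hadamard matrix of order $k$. For each vector $v$, each such $k$, each nonzero $\alpha\in\mathbb F_q$, each coset $I$ of $\alpha H_k$, and each Hadamard row $\chi$, add the two inequalities

$$1+\sum_{i\in I}(1\pm\chi_i)v_i\ge0 .$$

Slack variables put the system in standard form, with

$$n\le\tfrac14q^3\log_2(2q)\le\kappa^3 .$$

*The local norm.* Write $v(I)=\sum_{i\in I}v_i$. By the orthogonality of the Hadamard rows, the inequalities of one coset contribute at least

$$\frac{2k\sum_{i\in I}\dot v_i^2}{(1+2v(I))^2}$$

to $\|d\|_x^2$.

Fix $i$, and take the smallest $k\ge v_i$ in our list. Any other index shares the coset of $i$ for exactly $k-1$ values of $\alpha$. So the average of $v(I)$ over $\alpha$, for the coset $I$ containing $i$, is at most $v_i+k\le2k$. By Jensen's inequality, these cosets together contribute at least

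$$(q-1)\frac{2k}{(5k)^2}\,\dot v_i^2\ \ge\ \frac{q-1}{25}\cdot\frac{\dot v_i^2}{1+v_i}.\tag{17}$$

*The objective.* Let $V_r$ be a uniformly random coordinate of the $r$th vector, chosen independently for each $r$. Use (12) with

$$a_r=-V_r-4r,\qquad w_r=(1+V_r)/2 .$$

The bound in Lemma 7(b) equals $\frac94\sum_r\dot V_r^2/(1+V_r)$. By (17), assumption (2) holds for $\gamma\ge225/q$. After scaling, we may take $\epsilon=q/(2n)$, and then $\gamma=\kappa\epsilon\ge225/q$. Letting every $V_r$ tend to $q$ shows that $f^*\le-q-4$.

If $V_r\le2$, then $a_r-w_r>-4(r+1)\ge a_{r'}$ for all $r'>r$. In this case $f_r$ gives the correct answer. Also $f\ge-4R-3>f^*+n\epsilon$, so the point is not an $\epsilon$-solution.

*The count.* At each query, and at the output, reveal new random indices in order until one has $V_r\le2$. Since $e^Tv=q$, each new index has this property with conditional probability at least $1/2$. Over $q/64$ points, the expected number of revealed indices is thus at most $R/4$. By Markov's inequality, with probability at least $3/4$ the indices do not run out, and then the output is not an $\epsilon$-solution. Since $q=\Omega(\kappa/\ln\kappa)$, the theorem follows. $\square$

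Theorems 6 and 9 determine the worst-case complexity over all barriers up to logarithmic factors. For linear constraints, Theorems 6, 11 and 12 do not determine the full dependence on the pair $(n,\kappa)$, and we leave that question open.
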